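\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\eop}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{Coordination of Linear Agents with Local Disturbances over Switching Rooted Digraphs: Relative Outputs and a Common Clock Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider leader-following coordination of heterogeneous linear agents. The reference and the local disturbances are generated by known linear systems and may be unbounded. The followers share a clock but exchange no messages, and each senses the network only through one weighted sum of relative outputs. The weights are unknown, bounded, and may vary arbitrarily fast. At every instant, each follower is reached from the leader by a directed path whose weights are bounded away from zero. We prove that linear periodic controllers solve this problem with internal stability if and only if each follower could be regulated with a direct measurement of its tracking error. No assumption on zeros, relative degree, invertibility or open-loop stability is added. With one adaptive gain per follower, the design needs no knowledge of the network size, the bounds on the weights, or the other followers. Two examples show that linear time-invariant controllers do not suffice, and that joint connectivity with general time-varying weights does not suffice for any controller.
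\end{abstract}

\section{Introduction}

In leader-following coordination, a group of agents must track a reference that only some of them can sense. The standard solution for heterogeneous linear agents is a distributed observer. Each follower runs a copy of the reference generator, the copies are synchronized through a communication channel, and each follower then solves its own regulator problem \cite{wieland,su}.

Tang \cite{tang} argued that references and disturbances should be treated differently, because the reference is common to the group while each disturbance concerns one agent. That paper combines a distributed observer with local disturbance observers and rejects unbounded disturbances under switching topologies. Its followers measure their own absolute outputs and exchange observer outputs. Its graphs are connected, undirected among the followers, and switched with a dwell time. More general graphs were left for future work.

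Much is known when communication is available. Individual exosystems and directed switching with a dwell time were treated in \cite{meng}, uncertain agents on time-varying digraphs in \cite{cai}, and exponentially unstable leaders on jointly connected networks in \cite{chen}. The design of \cite{grip12} needs no absolute measurements, but still exchanges observer estimates.

When the followers only sense relative outputs, the designs known to us restrict the agents or the graph. They require a fixed acyclic graph \cite{wang}, identical agents without exponentially unstable modes \cite{seo}, minimum-phase agents \cite{grip15}, or a small-gain condition \cite{huangye}. See \cite{saberi} for extensions of such designs to time-varying graphs. The adaptive protocol of \cite{lv} needs no global information, but it concerns identical agents that admit an unknown-input observer, on a fixed graph.

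Hence we ask whether a local disturbance can always be handled locally. Suppose each follower could do its job if it measured its own tracking error. Can the group succeed when that error is mixed, through unknown switching weights, with the errors and disturbances of other agents? We show that it can, provided that the graph is rooted at the leader at every instant, with uniform bounds on the weights, and that the followers share a clock. The contributions are as follows.
\begin{itemize}
\item Linear periodic controllers without communication solve the network problem if and only if each follower's own regulator problem is solvable (Theorem \ref{thm1}). The followers may be multivariable, unstable and non-minimum-phase. The disturbances may grow exponentially, and no dwell time is required. Under the usual conditions for robust regulation, the result survives small errors in the plant matrices (Corollary \ref{cor}).
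\item With an adaptive gain, each controller is computed from the exact models of that follower, its disturbance and the leader. It then works in every such network, of any size, and its gain converges to a finite value (Theorem \ref{thm2}).
\item The equivalence fails for linear time-invariant controllers. It also fails, for all controllers, if the time-varying weights are only jointly connected (Propositions \ref{prop1} and \ref{prop2}).
\end{itemize}

The idea is to agree first and estimate afterwards. For part of each period, all followers move one output component into agreement. As the graph is rooted, they can only agree on the leader's value. Each follower knows how far it has moved, so it learns what its tracking error would have been. It then undoes the motion and passes this virtual measurement to a local disturbance observer. Unstable zero dynamics cannot accumulate, because each motion lasts a fixed time and is then undone.

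Several ingredients are classical. The regulator equations and the removal of undetectable exosystem modes are due to Francis \cite{francis}, and the robust internal model is from \cite{francis,davison}. Passing information through the plant goes back to \cite{kobayashi}. Periodic control is known to overcome decentralized fixed modes \cite{anderson} and gain margin limits \cite{kpt}, and linear periodic controllers that alternate estimation and control appear in \cite{miller}. The contradiction argument for adaptive gains is standard \cite{martensson}. The main technical step is a consensus estimate in the spirit of \cite{moreau}, with constants that do not depend on the ratios between the agents' gains.

Section 2 formulates the problem, and Section 3 contains the design and the proofs. Section 4 gives the examples, and Section 5 concludes.

Notations: $\col(\cdot)$ stacks its arguments, and $M^\dagger$ is the Moore--Penrose inverse. A second subscript $c$ selects an entry or a row, as in $e_{ic}$ or $C_{ic}$. Inequalities between measurable functions hold almost everywhere, and $\sup$ is the essential supremum. The weight $a_{ij}$ belongs to the edge from node $j$ to node $i$.

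\section{Problem formulation}

As in \cite{tang}, there are $N$ followers
\begin{align}\label{follower}
\begin{split}
\dot x_i&=A_ix_i+B_iu_i+E_id_i,\qquad \dot d_i=S_id_i,\\
y_i&=C_ix_i+D_iu_i,\qquad i=1,\dots,N,
\end{split}
\end{align}
with $x_i\in\mathbb R^{n_i}$ and $y_i\in\mathbb R^l$, and a leader (node $0$)
\begin{align*}
\dot r=S_0r,\qquad y_0=F_0r.
\end{align*}
No eigenvalue of $S_0,\dots,S_N$ has negative real part. Any of $r,d_1,\dots,d_N$ may be absent. The tracking errors are $e_i=y_i-y_0$, with $e_0=0$.

Follower $i$ measures the relative output
\begin{align*}
z_i=\sum_{j=0}^Na_{ij}(t)(y_i-y_j)=\sum_{j=0}^Na_{ij}(t)(e_i-e_j).
\end{align*}
It knows neither the weights nor the separate terms of this sum. It may also have a local measurement $y_{mi}=C_{mi}x_i$. The case of main interest is $C_{mi}=0$.

\begin{assumption}\label{ass}
The weights $a_{ij}(t)\ge0$ are measurable, and there are constants $0<\delta\le\Delta$ with the following property. For almost every $t$ and every follower $i$, we have $\sum_ja_{ij}(t)\le\Delta$, and there is a directed path from node $0$ to node $i$ whose weights at time $t$ are all at least $\delta$.
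\end{assumption}

We write $\mathbb G=\mathbb G(N,\delta,\Delta)$ for the set of these weight functions. Arbitrary switching among finitely many digraphs rooted at the leader is a special case.

A \emph{linear $T$-periodic controller} is a finite-dimensional system
\begin{align}\label{class}
\dot\psi_i=G_i(t)\psi_i+L_i(t)\col(z_i,y_{mi}),\qquad u_i=R_i(t)\psi_i,
\end{align}
with bounded, piecewise continuous, $T$-periodic coefficients. Its state may be reset by linear maps at finitely many fixed instants in each period. A reset scheduled at $t=0$ is applied to the initial state. All followers use the same time $t$.

{\it Such controllers solve the coordination problem on $\mathbb G$ if the following hold for all weights in $\mathbb G$ and all initial states.
\begin{itemize}
\item[(P1)] $e_i(t)\to0$ for $i=1,\dots,N$.
\item[(P2)] If $r$ and all $d_i$ vanish, the closed loop of plants and controllers is exponentially stable, with constants common to all weights in $\mathbb G$.
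\end{itemize}}

To state the solvability condition, let $v_i=\col(d_i,r)$, $\bar S_i=\operatorname{diag}(S_i,S_0)$, $\bar E_i=[E_i,\,0]$ and $\bar F_i=[0,\,-F_0]$. The state $\chi_i=\col(x_i,v_i)$ obeys
\begin{align}\label{composite}
\dot\chi_i=\mathbf A_i\chi_i+\mathbf B_iu_i,\qquad e_i=\mathbf C_i\chi_i+D_iu_i,\qquad y_{mi}=\mathbf M_i\chi_i,
\end{align}
where
\[
\mathbf A_i=\begin{bmatrix}A_i&\bar E_i\\0&\bar S_i\end{bmatrix},\quad
\mathbf B_i=\begin{bmatrix}B_i\\0\end{bmatrix},\quad
\mathbf C_i=[C_i,\,\bar F_i],\quad \mathbf M_i=[C_{mi},\,0].
\]
Let $\mathcal U_i$ be the undetectable subspace of $(\col(\mathbf C_i,\mathbf M_i),\mathbf A_i)$. This is the part of the unobservable subspace that belongs to eigenvalues with nonnegative real part.

\begin{definition}
Follower $i$ is \emph{regulable} if $(A_i,B_i)$ is stabilizable and the regulator equations
\begin{align}\label{reg}
X_i\bar S_i=A_iX_i+B_iU_i+\bar E_i,\qquad 0=C_iX_i+D_iU_i+\bar F_i
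\end{align}
have a solution such that $x=X_iv$ and $U_iv=0$ for all $\col(x,v)\in\mathcal U_i$.
\end{definition}

\begin{remark}
This is the classical single-agent condition, and it does not involve the network. The hypotheses of \cite{tang} imply it, with $C_{mi}=C_i$ and $\mathcal U_i=\{0\}$. We allow $\mathcal U_i\ne\{0\}$ because a follower with $C_{mi}=0$ may be unable to tell a disturbance from a reference of the same frequency.
\end{remark}

\section{Main results}

We first prove two estimates for the network. We then construct the controller, and analyze it with fixed and with adaptive gains.

In the next two lemmas the weights satisfy Assumption \ref{ass}, $\mathcal S$ is a set of nodes containing $0$, and each node $i\notin\mathcal S$ has a time constant $\mu_i\in[0,\mu]$, where $\mu>0$. All functions are scalar, bounded and measurable. The function attached to a node with $\mu_i>0$ is absolutely continuous. If $\mu_i=0$, the derivative term is read as zero.

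\begin{lemma}\label{lem1}
There is $\kappa\in(0,1)$, depending only on $N,\delta,\Delta$, with the following property. Suppose that on $[t_0,t_1]$ we have $f_j\ge b\ge0$ for $j\in\mathcal S$, and
\begin{align}\label{super}
f_i\ge0,\qquad \mu_i\dot f_i\ge\sum_ja_{ij}f_j-2\Delta f_i\qquad(i\notin\mathcal S).
\end{align}
Then $f_j\ge\kappa b$ on $[t_0+N\mu,t_1]$ for every node $j$.
\end{lemma}
\pf Assume $b>0$, and put
\[
P=(N+1)^N,\qquad \theta=\frac{\delta}{2NP(1+2\Delta)},\qquad \kappa_1=e^{-2\Delta}\theta^N.
\]
Let $i\notin\mathcal S$ have the largest time constant. We show that $f_i\ge\kappa_1b$ on $[t_0+\mu_i,t_1]$. Adding $i$ to $\mathcal S$ and repeating then proves the lemma with $\kappa=\kappa_1^N$.

At almost every time there is a simple path $j_0\to\dots\to j_m=i$ with weights at least $\delta$, in which only $j_0$ lies in $\mathcal S$. There are at most $P$ candidate paths, and $m\le N$.

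If $\mu_i=0$, all time constants vanish. Then \eqref{super} gives $f_{j_k}\ge\frac{\delta}{2\Delta}f_{j_{k-1}}\ge\theta f_{j_{k-1}}$ along the path, and the claim follows.

Let $\mu_i>0$. Fix $t\in[t_0+\mu_i,t_1]$ and put $I=[t-\mu_i,t]$. One path is present on a set $\mathcal E_0\subset I$ of measure at least $\mu_i/P$. Along this path define
\[
\mathcal E_k=\{\tau\in\mathcal E_{k-1}: f_{j_k}(\tau)\ge\theta^kb\},\qquad k=1,\dots,m.
\]
Integrate the differential inequality of node $j_k$ over $\{\tau\in I:f_{j_k}(\tau)<\theta^kb\}$. The left side is $\mu_{j_k}$ times the increment of $\min(f_{j_k},\theta^kb)$ over $I$, so it is at most $\mu_i\theta^kb$. On $\mathcal E_{k-1}$ the sum in \eqref{super} is at least $\delta\theta^{k-1}b$, and elsewhere it is nonnegative. Therefore
\[
\mu_i\theta^kb\ge\delta\theta^{k-1}b\,|\mathcal E_{k-1}\setminus\mathcal E_k|-2\Delta\mu_i\theta^kb,
\]
which gives $|\mathcal E_{k-1}\setminus\mathcal E_k|\le\mu_i/(2NP)$. Hence $|\mathcal E_m|\ge\mu_i/(2P)>0$, and $f_i(\tau)\ge\theta^Nb$ for some $\tau\in I$. Since $\mu_i\dot f_i\ge-2\Delta f_i$ and $t-\tau\le\mu_i$, we obtain $f_i(t)\ge\kappa_1b$.
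\eop

\begin{lemma}\label{lem2}
Let $M_0,\phi\ge0$. Suppose that on $[0,h]$ we have $s_j=0$ for $j\in\mathcal S$, and
\begin{align}\label{cons}
\mu_i\dot s_i=\sum_ja_{ij}(s_j-s_i)+\varphi_i,\qquad|\varphi_i|\le\phi\qquad(i\notin\mathcal S).
\end{align}
Suppose also that $|s_i(0)|\le M_0$ whenever $\mu_i>0$. Then, for every $i$,
\[
|s_i(t)|\le(1-\kappa)^{\lfloor t/(N\mu)\rfloor}M_0+\frac{\phi}{\kappa\Delta}.
\]
\end{lemma}
\pf By symmetry it suffices to bound $s_i$ from above. For $t_0<h$ let $M(t_0)=\sup_{[t_0,h]}\max_js_j\ge0$, and put $f_j=M(t_0)+\phi/\Delta-s_j$ on $[t_0,h]$. Since $\phi\le\Delta f_i$, equation \eqref{cons} implies \eqref{super}. Lemma \ref{lem1} with $b=M(t_0)$ gives
\begin{align}\label{step}
M(t_0+N\mu)\le(1-\kappa)M(t_0)+\phi/\Delta\qquad\text{if }t_0+N\mu<h.
\end{align}

It remains to show that $M(0)\le M_0+\phi/(\kappa\Delta)$, since induction with \eqref{step} then finishes the proof. Take $t_0=0$ and suppose that $b=M(0)-M_0>0$. Extend the data to $[-N\mu,0)$ as follows. Use the star graph with $a_{i0}=\delta$. Put $f_j=f_j(0)\ge b$ if $j\notin\mathcal S$ and $\mu_j>0$, and put $f_j=b$ otherwise. Inequality \eqref{super} holds on the extension because $0\ge\delta b-2\Delta f_i$. Lemma \ref{lem1} now gives $f_j\ge\kappa b$ on $[0,h]$ for all $j$. The essential infimum of $\min_jf_j$ over $[0,h]$ is $\phi/\Delta$, so $b\le\phi/(\kappa\Delta)$.
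\eop

We now construct the controller of a regulable follower. Fix any $T>0$ and put $h=T/(2l)$. For each output component $c=1,\dots,l$, a period contains a \emph{hold interval} $I_c=[(2c-2)h,(2c-1)h)$, followed by a \emph{return interval} of length $h$. Let $J_c$ be the second half of $I_c$.

\medskip\noindent{\it Feedback.}
Choose $K_{i1}$ such that $A_i+B_iK_{i1}$ is Hurwitz, and define $K_i$ by
\[
K_i\col(x,v)=K_{i1}(x-X_iv)+U_iv.
\]
The maps $K_i,\mathbf C_i,\mathbf M_i$ vanish on the $\mathbf A_i$-invariant subspace $\mathcal U_i$. In the construction and its analysis we therefore take $\chi_i$ modulo $\mathcal U_i$, and keep the same symbols for the induced matrices. System \eqref{composite} is then detectable. The input is
\begin{align}\label{input}
u_i=K_i\hat\chi_i+p_i,\qquad\dot\xi_i=A_i\xi_i+B_ip_i,\qquad\pi_i=C_i\xi_i+D_ip_i.
\end{align}
Here $\hat\chi_i$ is the observer state and $p_i$ is a probing input. The follower computes the effects $\xi_i$ and $\pi_i$ of the probe on its state and output, starting from $\xi_i=0$ in each hold interval.

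\medskip\noindent{\it Probe.}
Call follower $i$ \emph{idle for $c$} if row $c$ of $C_i(sI-A_i)^{-1}B_i+D_i$ is zero. In that case $p_i=0$ on $I_c$. Otherwise call it \emph{active for $c$}, and choose a nonzero entry $P_{ic}(s)$ of that row, of relative degree $\rho_{ic}\le n_i$. On $I_c$ only the corresponding entry $p_i^*$ of $p_i$ is used. It is generated, from zero initial states and with a gain $g_i>0$, by
\begin{align}\label{probe}
\dot\eta_i=-g_iz_{ic},\qquad p_i^*=P_{ic}(s)^{-1}(1+s/g_i^2)^{-\rho_{ic}}\,\eta_i.
\end{align}
This filter is proper. It may be unstable, but it runs only for time $h$. By construction,
\begin{align}\label{lag}
\pi_{ic}=(1+s/g_i^2)^{-\rho_{ic}}\,\eta_i\qquad\text{on }I_c.
\end{align}

On a return interval $[t_1,t_1+h)$ put
\begin{align}\label{return}
p_i(t)=-B_i^\top e^{A_i^\top(t_1+h-t)}Q_i^\dagger e^{A_ih}\xi_i(t_1),\qquad
Q_i=\int_0^he^{A_i\tau}B_iB_i^\top e^{A_i^\top\tau}d\tau.
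\end{align}
The vector $e^{A_ih}\xi_i(t_1)$ lies in the reachable subspace, which is the range of $Q_i$. Hence $\xi_i(t_1+h)=0$, and $\xi_i$ is continuous for all time.

\medskip\noindent{\it Disturbance observer.}
On $J_c$ form the innovation
\[
\nu_i=\col\big(-\pi_{ic}-(\mathbf C_{ic}+D_{ic}K_i)\hat\chi_i,\ \ y_{mi}-C_{mi}\xi_i-\mathbf M_i\hat\chi_i\big).
\]
Thus $-\pi_{ic}$ stands in for a measurement of the tracking error. Let $J=\bigcup_cJ_c$, let $\Omega_i(\tau)=\col(\mathbf C_{ic},\mathbf M_i)e^{\mathbf A_i\tau}$ for $\tau\in J_c$, and let $O_i=\int_J\Omega_i^\top\Omega_i\,d\tau$. The observer is corrected once per period:
\begin{align}\label{obs}
\begin{split}
\dot{\hat\chi}_i&=(\mathbf A_i+\mathbf B_iK_i)\hat\chi_i,\\
\hat\chi_i((k+1)T)&=\hat\chi_i((k+1)T^-)+e^{\mathbf A_iT}O_i^\dagger\int_J\Omega_i^\top(\tau)\nu_i(kT+\tau)\,d\tau.
\end{split}
\end{align}
For constant $g_i$, the law \eqref{input}--\eqref{obs} has the form \eqref{class}, with extra states that store $\xi_i(t_1)$ and the integral. All its states other than $\hat\chi_i$ are reset to zero at the times $kT$. Its order does not depend on the network.

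\medskip
For the analysis we subtract the effect of the probe. Define
\[
\bar x_i=x_i-\xi_i-X_iv_i,\qquad\tilde\chi_i=\col(x_i-\xi_i,v_i)-\hat\chi_i,\qquad w_i=e_i-\pi_i,
\]
where $\tilde\chi_i$ is taken modulo $\mathcal U_i$, and put $\zeta_i=\col(\bar x_i,\tilde\chi_i)$. The next lemma shows that the network affects $\zeta_i$ only through the errors $e_{ic}$ on the intervals $J_c$.

\begin{lemma}\label{lem3}
There are norms $\|\cdot\|$, matrices $\Phi_i$ with $\|\Phi_i\|\le q<1$, and constants $\gamma_0,\lambda_0>0$, all independent of the gains and the weights, such that:
\begin{itemize}
\item[(a)] $\|\zeta_i\|+|w_i|+|\dot w_i|\le\gamma_0\|\zeta_i(kT)\|$ on $[kT,(k+1)T)$;
\item[(b)] $\|\zeta_i((k+1)T)-\Phi_i\zeta_i(kT)\|\le\gamma_0\max_c\sup_{kT+J_c}|e_{ic}|$;
\item[(c)] if $i$ is idle for $c$, then $|e_{ic}(t)|\le\gamma_0e^{-\lambda_0t}\|\zeta_i(0)\|$ for all $t\ge0$.
\end{itemize}
\end{lemma}
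\pf Omit the index $i$. By \eqref{reg}, \eqref{input} and \eqref{obs}, within each period
\begin{align}\label{err}
\begin{split}
\dot{\bar x}&=(A+BK_1)\bar x-BK\tilde\chi,\qquad\dot{\tilde\chi}=\mathbf A\tilde\chi,\\
w&=(C+DK_1)\bar x-DK\tilde\chi,\qquad u-Uv=K_1\bar x-K\tilde\chi+p.
\end{split}
\end{align}
This gives (a).

We also have $w=\mathbf C\tilde\chi+(\mathbf C+DK)\hat\chi$ and $-\pi=w-e$. Hence, for $\tau\in J_c$,
\[
\nu(kT+\tau)=\Omega(\tau)\tilde\chi(kT)-\col(e_c(kT+\tau),0).
\]
Up to a term bounded as in (b), it follows that
\[
\tilde\chi((k+1)T)=e^{\mathbf AT}\Pi\,\tilde\chi(kT),\qquad\Pi=I-O^\dagger O.
\]
By analyticity, $\ker O$ is the unobservable subspace, and $\Pi$ projects onto it. This subspace is invariant, so $(e^{\mathbf AT}\Pi)^k=e^{\mathbf AkT}\Pi$, which tends to zero by detectability. Since $\bar x$ is continuous, (b) holds with a block triangular $\Phi$ whose diagonal blocks are $e^{(A+BK_1)T}$ and $e^{\mathbf AT}\Pi$. Its spectral radius is less than one, so $\|\Phi\|<1$ in a suitable norm.

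If the follower is idle for $c$, then $D_c=0$ and $C_c$ vanishes on the reachable subspace. That subspace contains $\xi$ and the range of $B$, and it is invariant under $A+BK_1$. Thus $e_c(t)=C_c\bar x(t)=C_ce^{(A+BK_1)t}\bar x(0)$, which gives (c).
\eop

The last lemma shows that the errors on $J_c$ are small when the gains are large.

\begin{lemma}\label{lem4}
There are $g_0,\gamma_1>0$, depending only on $N,\delta,\Delta,h$ and $\bar n=\max_in_i$, with the following property. Let $g\ge g_0$ and $W,\beta\ge0$. Suppose that on a hold interval $kT+I_c$ each follower satisfies at least one of:
\begin{itemize}
\item[(i)] it is active for $c$, $g_i\ge g$, and $|w_{ic}|,|\dot w_{ic}|\le W$;
\item[(ii)] $|z_{ic}|\le\beta$;
\item[(iii)] $|e_{ic}|\le\beta$.
\end{itemize}
Then every follower satisfies
\begin{align}\label{hold}
\sup_{kT+I_c}|e_{ic}|\le\gamma_1(W+\beta),\qquad\sup_{kT+J_c}|e_{ic}|\le\gamma_1(W/g+\beta).
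\end{align}
\end{lemma}
\pf Shift the interval to $[0,h)$, omit the index $c$, and assign each follower one type that it satisfies. The number $Y=\max_i\sup|e_i|$ is finite, because the closed loop is linear with bounded coefficients on this interval.

For type (i) put $s_i=w_i+\eta_i$ and $\mu_i=1/g_i$. For type (ii) put $s_i=e_i$ and $\mu_i=0$. Let $\mathcal S$ consist of the leader and the followers of type (iii), with $s_j=0$ there.

Consider a signal that starts at zero and whose derivative is bounded by $L$. The filter $(1+s/g_i^2)^{-1}$ preserves both properties and changes the signal by at most $L/g_i^2$. For type (i) we have $|\dot\eta_i|\le2\Delta g_iY$, so \eqref{lag} gives $|\pi_i-\eta_i|\le2\bar n\Delta Y/g$. Hence, for all nodes,
\[
|e_j-s_j|\le\varrho:=\beta+2\bar n\Delta Y/g,
\]
and $z_i$ differs from $\sum_ja_{ij}(s_i-s_j)$ by at most $2\Delta\varrho$.

For type (i), $\mu_i\dot s_i=\mu_i\dot w_i-z_i$ and $|s_i(0)|\le W$. For type (ii), $|z_i|\le\beta$. So Lemma \ref{lem2} applies with $\mu=1/g$, $M_0=W$ and $\phi=W/g+\beta+2\Delta\varrho$. It gives
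\begin{align}\label{pre}
|e_i(t)|\le(1-\kappa)^{\lfloor gt/N\rfloor}W+\gamma\Big(\beta+\frac{W+Y}{g}\Big),
\end{align}
where $\gamma$ depends only on $N,\delta,\Delta,\bar n$. With $g_0=2\gamma$, taking the supremum yields $Y\le3W+2\gamma\beta$. This is the first bound. Substituting it into \eqref{pre} for $t\ge h/2$ gives the second, because $g(1-\kappa)^{\lfloor gh/(2N)\rfloor}$ is bounded in $g$.
\eop

We can now state the first main theorem.

\begin{theorem}\label{thm1}
Let $T>0$ and $0<\delta\le\Delta$. The following are equivalent.
\begin{itemize}
\item[(a)] Each follower, taken alone with $z_i=e_i$, admits a time-invariant controller \eqref{class} that achieves (P1) and (P2).
\item[(b)] Each follower is regulable.
\item[(c)] Linear $T$-periodic controllers solve the coordination problem on $\mathbb G(N,\delta,\Delta)$.
\end{itemize}
When these hold, there is $g^*$ such that the law \eqref{input}--\eqref{obs} solves the problem for any constant gains $g_1,\dots,g_N\ge g^*$. Under this law, $e_i$, $x_i-X_iv_i$ and $u_i-U_iv_i$ tend to zero exponentially.
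\end{theorem}
\pf {\it (b) implies (c).} Let $Z_k=\max_i\|\zeta_i(kT)\|$ and $g=\min_ig_i\ge g_0$. By Lemma \ref{lem3}, in period $k$ the active followers satisfy (i) of Lemma \ref{lem4} with $W=\gamma_0Z_k$. The idle ones satisfy (iii) with $\beta=\beta_k:=\gamma_0e^{-\lambda_0kT}Z_0$. Lemma \ref{lem3}(b) and \eqref{hold} give
\begin{align}\label{rec}
Z_{k+1}\le\Big(q+\frac{\gamma_0^2\gamma_1}{g}\Big)Z_k+\gamma_0\gamma_1\beta_k.
\end{align}
Take $g^*=\max\{g_0,\,2\gamma_0^2\gamma_1/(1-q)\}$. For $g\ge g^*$ the coefficient of $Z_k$ is at most $(1+q)/2<1$. Thus $Z_k$ is bounded by an exponentially decaying multiple of $Z_0$, uniformly over $\mathbb G$.

By the first bound in \eqref{hold}, the same is true of $z_{ic}$ on $kT+I_c$. On this hold interval and the following return interval, all probe signals are produced from $z_{ic}$ by a fixed linear system that starts at rest. They decay in the same way, and so does the integral in \eqref{obs}. The convergence claims now follow from \eqref{err} and $e_i=w_i+\pi_i$. If $v_i=0$, then $x_i$ and $\hat\chi_i$ are linear functions of $\zeta_i$ and $\xi_i$, which proves (P2).

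{\it (b) implies (a).} Take $p_i=0$, and generate $\hat\chi_i$ by a Luenberger observer for the detectable quotient of \eqref{composite}. Then $\tilde\chi_i$ decays exponentially, and the equations for $\bar x$ and $w$ in \eqref{err} give (P1) and (P2).

{\it Each of (a) and (c) implies (b).} In case (c), use the star graph with $a_{i0}=\delta$. In both cases a single follower is regulated by a $T$-periodic controller driven by $e_i$ and $y_{mi}$. Omit the index $i$, and work with \eqref{composite} before taking the quotient. Property (P2) forces $(A,B)$ to be stabilizable.

We use the following fact twice. Suppose $\Lambda$ has no eigenvalue with negative real part, $H(t)$ is $T$-periodic, and $H(t)e^{\Lambda t}\to0$. Then $H\equiv0$. Indeed, $H(t)e^{\Lambda t}(e^{\Lambda T})^k\to0$ for each fixed $t$, and $e^{\Lambda T}$ has no eigenvalue in the open unit disc.

Over one period, the state $\sigma=\col(x,\psi)$ is mapped to $\Psi\sigma+\Gamma v$, where $\Psi$ has spectral radius less than one. The equation $\Sigma e^{\bar ST}=\Psi\Sigma+\Gamma$ therefore has a solution. The trajectories that start at $\sigma=\Sigma v$ satisfy $x=X(t)v$ and $u=U(t)v$ with $T$-periodic matrices. Moreover, $X(\cdot)$ is absolutely continuous and
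\[
\dot X(t)+X(t)\bar S=AX(t)+BU(t)+\bar E.
\]
Property (P1) and the fact above give $CX(t)+DU(t)+\bar F=0$. Hence the averages of $X(t)$ and $U(t)$ over a period solve \eqref{reg}.

Now start with $\col(x,v)\in\mathcal U$ and $\psi=0$. The measurements, the controller state and the input remain zero. By (P2), this trajectory approaches the one above with the same $v$. So $x-X(t)v\to0$ and $U(t)v\to0$. Apply the fact with $\Lambda=\mathbf A|_{\mathcal U}$. It shows that $[I,\,-X(t)]$ and $[0,\,U(t)]$ vanish on $\mathcal U$, and so do their averages.
\eop

\begin{remark}
The disturbances stay local in a quantitative sense. If no follower is idle, we may take $\beta_k=0$ in \eqref{rec}, so $Z_k\le Z_0$. Summing Lemma \ref{lem3}(b) then gives
\[
\|\zeta_i(kT)-\Phi_i^k\zeta_i(0)\|\le\frac{\gamma_0^2\gamma_1}{(1-q)g}\,Z_0\qquad\text{for all }k.
\]
At the times $kT$, the other followers and their disturbances affect follower $i$ only by $O(1/g)$. Between these times the probing inputs can be large.
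\end{remark}

The probe inverts the plant model, but this does not make exact regulation depend on an exact model.

\begin{corollary}\label{cor}
For each $i$, let $C_{mi}=0$, let $(A_i,B_i)$ be stabilizable and $(C_i,A_i)$ detectable, and let
\[
\operatorname{rank}\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}=n_i+l
\]
at every eigenvalue $\lambda$ of $\bar S_i$. Then one set of linear $T$-periodic controllers solves the coordination problem on $\mathbb G(N,\delta,\Delta)$ for all $E_i$ and $F_0$, and for all $(A_i,B_i,C_i,D_i)$ in a neighborhood of the given values.
\end{corollary}
\pf Omit the index $i$. At each such $\lambda$, the first $n$ columns of the displayed matrix are independent by detectability. They can be completed to a basis by $l$ of the other columns. Hence, for a generic real matrix $V$ with $l$ columns,
\begin{align}\label{square}
\det\begin{bmatrix}A-\lambda I&BV\\C&DV\end{bmatrix}\ne0\quad\text{at every eigenvalue $\lambda$ of $\bar S$}.
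\end{align}
Let $(\Gamma,\Lambda)$ consist of $l$ copies of an observable single-output pair whose characteristic polynomial is the minimal polynomial of $\bar S$. Add the internal model
\[
\dot\omega=\Lambda\omega+u'',\qquad u=V\Gamma\omega+u'.
\]
The augmented plant with input $(u',u'')$ is stabilizable. It is also detectable. Indeed, an unobservable eigenvector $\col(x,\omega)$ with $\operatorname{Re}\lambda\ge0$ must have $\omega\ne0$. Then $\lambda$ is an eigenvalue of $\Lambda$ and $\Gamma\omega\ne0$, contradicting \eqref{square}.

Apply Theorem \ref{thm1} to the augmented followers with no exosystems. By (P2), the closed-loop transition matrix over some fixed number of periods has norm at most $1/2$ for all weights in $\mathbb G$. The closed-loop coefficients are bounded and depend continuously on the plant matrices, uniformly in the weights. By Gronwall's inequality, the norm stays below $3/4$ under small perturbations. Since $\mathbb G$ is shift invariant, (P2) persists.

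Condition \eqref{square} also persists. It implies that the perturbed equations \eqref{reg} have a solution with $U=VU'$, for all $\bar E$ and $\bar F$ \cite[Chapter 1]{huang}. Each entry of $U'v(t)$ solves the scalar differential equation given by the minimal polynomial of $\bar S$. Hence there is $\Sigma$ with $\Sigma\bar S=\Lambda\Sigma$ and $\Gamma\Sigma=U'$. In the coordinates $x-Xv$ and $\omega-\Sigma v$, the closed loop is the unforced one, with outputs $e_i$. This proves (P1).
\eop

The threshold $g^*$ depends on the whole network. To remove this dependence, let each follower start from any $g_i[0]>0$, use the gain $g_i[k]$ in period $k$, and update it by
\begin{align}\label{adapt}
g_i[k+1]=g_i[k]+\max_c\sup_{kT+I_c}|z_{ic}|.
\end{align}
The resulting controller uses only the follower's own model \eqref{follower}, the matrix $C_{mi}$, the pair $(F_0,S_0)$, and the common clock with its period $T$.

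\begin{theorem}\label{thm2}
Let any finite number of regulable followers use the law \eqref{input}--\eqref{obs} with the gains \eqref{adapt}. For all weights satisfying Assumption \ref{ass}, with any $\delta$ and $\Delta$, and for all initial states, the solution exists for all $t\ge0$. Every gain converges to a finite value, and $e_i$, $x_i-X_iv_i$, $u_i-U_iv_i$, $\tilde\chi_i$ and $p_i$ tend to zero.
\end{theorem}
\pf Within a period the gains are constant and the closed loop is linear, so the solution exists for all time. Lemmas \ref{lem3} and \ref{lem4} remain valid.

The gains are nondecreasing. Suppose that the set $\mathcal F$ of followers with $g_i[k]\to\infty$ is not empty. Put
\[
Z_k=\max_{i\in\mathcal F}\|\zeta_i(kT)\|,\qquad
\beta_k=\gamma_0e^{-\lambda_0kT}Z_0+\sum_{i\notin\mathcal F}\big(g_i[k+1]-g_i[k]\big).
\]
The sequence $\beta_k$ is summable. For large $k$, all gains in $\mathcal F$ exceed the number $g^*$ from the proof of Theorem \ref{thm1}.

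Apply Lemma \ref{lem4} in such a period, with $g=g^*$, $W=\gamma_0Z_k$ and $\beta=\beta_k$. The active members of $\mathcal F$ satisfy (i), and its idle members satisfy (iii). All other followers satisfy (ii) by \eqref{adapt}, however small their gains are. Hence \eqref{rec} holds for the present $Z_k$ and $\beta_k$, with $g=g^*$, for all large $k$. So $Z_k$ is summable. The first bound in \eqref{hold} gives
\[
g_i[k+1]-g_i[k]\le2\Delta\gamma_1(\gamma_0Z_k+\beta_k)
\]
for every $i$ and all large $k$. Thus all gains are bounded, a contradiction.

All gains therefore converge, and $\beta_k':=\max_i(g_i[k+1]-g_i[k])\to0$. Every follower satisfies (ii) with $\beta=\beta_k'$. Lemma \ref{lem4} with $W=0$ gives $|e_{ic}|\le\gamma_1\beta_k'$ on $kT+I_c$. Parts (a) and (b) of Lemma \ref{lem3} then give $\zeta_i\to0$. The gains stay in a compact subset of $(0,\infty)$, so in period $k$ the signals $p_i,\xi_i,\pi_i$ are bounded by a fixed multiple of $\beta_k'$. The remaining claims follow from \eqref{err}.
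\eop

\begin{remark}
This proof needs the full uniformity of Lemma \ref{lem1}. The diverging gains may have arbitrary ratios, and the followers with bounded gains enter as nodes with time constant zero. Note also that the convergence proofs use Assumption \ref{ass} only during the hold intervals.
\end{remark}

\section{Examples}

The examples in this section are analytic. First consider the three mass-damper-spring followers of \cite{tang}, with their ramp, constant and sinusoidal disturbances. They are controllable and observable and have no zeros, so Corollary \ref{cor} applies. They can be coordinated without absolute position measurements or messages, under arbitrary switching among any finite set of rooted digraphs. This holds although the third disturbance has the same frequency as the leader.

The next two examples show the limits of Theorem \ref{thm1}. In both, $N=2$, $C_{mi}=0$, and the leader is constant ($S_0=0$, $F_0=1$). The followers satisfy the hypotheses of Corollary \ref{cor}, so they are regulable. The first example adapts Tannenbaum's gain margin argument \cite{tannenbaum}.

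\begin{proposition}\label{prop1}
Let each follower be a minimal realization of
\[
y_i=P(s)(u_i+d_i),\qquad P(s)=\frac{s-2}{(s+1)^2},\qquad\dot d_i=d_i.
\]
No pair of finite-dimensional linear time-invariant controllers $u_i=-k_i(s)z_i$ achieves (P1) and (P2) for all constant weights in $\mathbb G(2,\frac13,1)$.
\end{proposition}
\pf Suppose such a pair exists. Use the weights $a_{12}=a_{21}=\alpha$ and $a_{10}=a_{20}=1-\alpha$, with $0\le\alpha\le2/3$.

Take first $\alpha=0$, and let $\Theta_i=Pk_i/(1+Pk_i)$. Internal stability shows that $\Theta_i$ is analytic for $\operatorname{Re}s>0$ and that $\Theta_i(2)=0$. Rejection of $d_i$ requires $P(1)(1-\Theta_i(1))=0$, so $\Theta_i(1)=1$.

Stability for the other values of $\alpha$ requires $1-\alpha^2\Theta_1\Theta_2\ne0$ for $\operatorname{Re}s>0$. Hence $1-\frac49\Theta_1\Theta_2$ avoids $(-\infty,0]$ there, and its principal square root $R$ has positive real part. The function $(1-R)/(1+R)$ maps the right half plane into the unit disc and vanishes at least to second order at $s=2$. By the Schwarz lemma, its modulus at $s=1$ is at most $(1/3)^2$. But its value there is $(3-\sqrt5)/(3+\sqrt5)>1/9$.
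\eop

\begin{proposition}\label{prop2}
Let $\dot x_i=-x_i+u_i+[1,\,0]d_i$ and $y_i=x_i$, where each $d_i$ is a harmonic oscillator of frequency one. There are $2\pi$-periodic weights with values in $\{0\}\cup[\frac14,1]$ such that each follower has an edge from the leader during an interval in every period, and yet no causal controller driven by $z_1,z_2$ achieves (P1) for all initial states.
\end{proposition}
\pf Modulo $2\pi$, put
\begin{align*}
a_{21}&=\tan t,& a_{20}&=1-\tan t&&\text{on }[\pi/12,\pi/6],\\
a_{12}&=\cot t,& a_{10}&=1-\cot t&&\text{on }[\pi/3,5\pi/12],
\end{align*}
and let all weights be zero otherwise. For suitable $x_i(0)$ and $d_i(0)$, and with $r=0$, the motion with zero input has $y_1=\cos t$ and $y_2=\sin t$. Along it, $z_1=z_2=0$ for all $t$.

Adding this motion to any closed-loop solution gives another solution with the same measurements and inputs. The two error vectors differ by $\col(\cos t,\sin t)$, so they cannot both tend to zero.
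\eop

The weights in Proposition \ref{prop2} take a continuum of values. The proposition makes no claim about finitely many graphs switched with a dwell time.

\section{Conclusions}

For linear followers with a common clock, on digraphs that are rooted at every instant with uniform weight bounds, coordination from relative outputs is solvable by linear periodic controllers exactly when each follower's own regulator problem is solvable. With adaptive gains, each controller can be designed without any knowledge of the network. The threshold $g^*$ obtained here is very conservative, and the adaptive result assumes exact models and noise-free measurements. Sharp bounds on the gains, the removal of the common clock, and nonlinear followers are not treated.

\end{document}
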